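\documentclass[leqno]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\CW}{\mathcal{CW}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}

\begin{document}

\title{Roy's largest root under rank-one alternatives:
A short proof in the complex valued case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\small
Roy's test is based on the top eigenvalue of one Wishart matrix, or of the
ratio of two. For complex data with a strong rank-one signal, and with
dimension and sample sizes fixed, Dharmawansa, Nadler and Shwartz approximated
this eigenvalue in five classical settings by combinations of independent
$\chi^2$ or $F$ variables. Their derivation combines analytic perturbation
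theory with the distribution theory of inverse Wishart matrices. We give a
short elementary proof. In all five settings, passing to the Gram matrix of the
samples turns the problem exactly into a rank-one update of a matrix that
contains no signal. One block elimination then gives all the expansions,
including those for the leading eigenvector. We also show that the
double-matrix approximations hold in total variation, and we correct the mean
of a term that they replace by a constant.
\end{abstract}

\section{Introduction}

Consider an $m\times m$ complex Wishart matrix $H$ with $n_H$ degrees of
freedom, possibly non-central, and an independent central one $E$ with $n_E$
degrees of freedom. Write $\ell_1(M)$ for the top eigenvalue of a matrix $M$
with real spectrum. Roy's statistic is $\ell_1(H)$ when the noise covariance is
known, and $\ell_1(E^{-1}H)$ when $E$ is used to estimate it. Its law under a
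rank-one alternative determines how well a single signal can be detected.

Exact formulas for the law of $\ell_1$ with complex data go back to Khatri
\cite{Khatri}; recent ones for two matrices and a rank-one alternative are in
\cite{Chamain,DAES}. Another line of work lets the dimension grow with the
sample sizes. The limit is then Tracy--Widom under the null \cite{J08}, and
Gaussian for a sufficiently large spike \cite{Paul,DJO}.

For small samples, Johnstone and Nadler \cite{JN} fixed $m,n_H,n_E$ and let the
signal-to-noise ratio grow. They treated real data, and Dharmawansa, Nadler and
Shwartz \cite{DNS} obtained the complex counterparts for the five settings of
Table~\ref{tab}.\footnote{All references to statements and constants in
\cite{DNS} are to its 2014 arXiv version.} These two papers share a method, and
they contain the only earlier derivations we know of. In \cite{DNS}, Kato's
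theorem supplies power series for the eigenvalue and eigenvector. The
coefficients are found by two recursions, one for $H$ and one for $E^{-1}H$. In
the second case their laws are identified through two lemmas on inverse Wishart
matrices, which rest in turn on a factorization of the Wishart density.

Here we prove the same results with no series and no matrix densities. Let
$H=XX^\dagger$, where the first row $x^\dagger$ of $X$ carries the signal and
the remaining rows $Z$ are noise. The nonzero eigenvalues of $H$ and $E^{-1}H$
are those of
\begin{equation}\label{eq:idea}
X^\dagger X=xx^\dagger+Z^\dagger Z
\qquad\text{and}\qquad
X^\dagger E^{-1}X=\frac{(x-d)(x-d)^\dagger}{s}+W,
\end{equation}
where the scalar $s$, the vector $d$ and the matrix $W$ depend on the noise
alone. Both matrices are a large rank-one term plus a term free of the signal,
so one estimate covers both. Moreover, the two $F$ variables in the answer are
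functions of disjoint sets of independent variables, so their independence
needs no calculation.

The tools are classical. Lemma~\ref{lem:1} is an elementary bound of
Kato--Temple type \cite{Kato}; related block and perturbation arguments for
spiked covariances appear in \cite{Paul,Nadler}. Lemma~\ref{lem:2} is one step
of Bartlett's decomposition \cite[Section 3.2]{Muirhead}, and the resulting
splitting of $X^\dagger E^{-1}X$ is familiar in adaptive radar detection
\cite{Kelly,KF}. The rotation of the samples and the reduction of case 5 to
case 4 follow \cite{JN,DNS}. The three $\chi^2$ variables of case 1 are also
visible in the bidiagonal model of \cite{BV}, and a different low-rank
representation of $E^{-1}H$ is used in high dimension in \cite{DJO}. Our
contribution is to observe that \eqref{eq:idea} can replace the whole
perturbation calculation.

Sections~\ref{sec:root} and~\ref{sec:vec} state the results for the eigenvalue
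and the eigenvector, and Section~\ref{sec:app} notes two consequences.
Appendix~\ref{app:A} derives the propositions from the two lemmas, which are
proved in Appendix~\ref{app:B}. No cited result is used in the proofs.

\begin{table}[t]
\centering
\begin{tabular}{|c|l|l|c|}
\hline
Case & Model & Statistic & Strength $\theta$\\ \hline
1 & $H\sim\CW_m(n_H,\sigma^2I+\lambda\bv\bv^\dagger)$
  & $\ell_1(H)$ & $\lambda/\sigma^2$\\ \hline
2 & $H\sim\CW_m(n_H,\sigma^2I,(\omega/\sigma^2)\bv\bv^\dagger)$
  & $\ell_1(H)$ & $\omega/\sigma^2$\\ \hline
3 & $H\sim\CW_m(n_H,I+\lambda\bv\bv^\dagger)$
  & $\ell_1(E^{-1}H)$ & $\lambda$\\ \hline
4 & $H\sim\CW_m(n_H,I,\omega\bv\bv^\dagger)$
  & $\ell_1(E^{-1}H)$ & $\omega$\\ \hline
5 & one nonzero canonical correlation $\rho$
  & $r_1^2/(1-r_1^2)$ & $\rho^2/(1-\rho^2)$\\ \hline
\end{tabular}
\caption{The five settings. Here $\|\bv\|=1$, $\lambda,\omega>0$, and
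$E\sim\CW_m(n_E,I)$ is independent of $H$. In each setting $\theta\to\infty$.}
\label{tab}
\end{table}

\section{On the Distribution of the Largest Root}\label{sec:root}

The propositions are numbered as in \cite{DNS}. Dimensions and degrees of
freedom are fixed throughout, and $\chi^2_0=0$. The single-matrix settings come
first.

\begin{proposition}\label{p1}
In case 1, with $\lambda$ fixed and $\sigma\to0$,
\begin{equation}
\ell_1(H)=\frac{\lambda+\sigma^2}{2}A+\frac{\sigma^2}{2}B
+\frac{\sigma^4}{2(\lambda+\sigma^2)}\frac{BC}{A}+O_p(\sigma^6)
\end{equation}
for independent $A\sim\chi^2_{2n_H}$, $B\sim\chi^2_{2m-2}$ and
$C\sim\chi^2_{2n_H-2}$.
\end{proposition}

\begin{proposition}\label{p2}
In case 2, with $\omega$ fixed and $\sigma\to0$,
\begin{equation}
\ell_1(H)=\frac{\sigma^2}{2}\Big[A+B+\frac{BC}{A}\Big]+O_p(\sigma^6)
\end{equation}
for independent $A\sim\chi^2_{2n_H}(2\omega/\sigma^2)$, $B\sim\chi^2_{2m-2}$
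and $C\sim\chi^2_{2n_H-2}$.
\end{proposition}

In particular, both remainders are of smaller order than $\sigma^4$, as
asserted in \cite{DNS}.

For two matrices, assume $\nu=n_E-m>1$. The constants of \cite{DNS} are
\begin{equation}\label{eq:const}
\begin{gathered}
a_1=\frac{n_H}{\nu+1},\qquad a_2=\frac{m-1}{\nu+2},\qquad
a_3=\frac{m-1}{\nu(\nu-1)},\\
b_1=2n_H,\qquad c_1=2\nu+2,\qquad b_2=2m-2,\qquad c_2=2\nu+4.
\end{gathered}
\end{equation}
In that paper the sign $\approx$ records a procedure: $\ell_1$ is expanded up
to a vanishing remainder, a symmetric term is dropped, and another term is
replaced by a constant. We prove the expansion, and also a limit theorem for
the outcome of the procedure. Thus, for a leading term $L$,
\[
\ell_1\approx L+a_2F_{b_2,c_2}+a_3
\]
will mean that both of the following hold as $\theta\to\infty$.
\begin{itemize}
\item[(I)] With $L$ and $F_{b_2,c_2}$ independent,
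\begin{equation}\label{eq:I}
\ell_1=L+a_2F_{b_2,c_2}+T_1+T_2+O_p(\theta^{-1/2}),
\end{equation}
where $T_1$ is symmetric about zero, the law of $T_2$ is free of $\theta$, and
\begin{equation}\label{eq:mom}
\operatorname{Var}T_1=\frac{2(m-1)}{\nu^2-1}\,\Ex L,\qquad
\Ex T_2=\frac{n_H(m-1)}{\nu(\nu+1)}.
\end{equation}
\item[(II)] The total variation distance between the laws of $\ell_1$ and
$L+a_2F_{b_2,c_2}+a_3$ tends to zero.
\end{itemize}

\begin{proposition}\label{p3}
In case 3, as $\lambda\to\infty$,
\begin{equation}
\ell_1(E^{-1}H)\approx(1+\lambda)a_1F_{b_1,c_1}+a_2F_{b_2,c_2}+a_3 .
\end{equation}
\end{proposition}

\begin{proposition}\label{p4}
In case 4, as $\omega\to\infty$,
\begin{equation}
\ell_1(E^{-1}H)\approx a_1F_{b_1,c_1}(2\omega)+a_2F_{b_2,c_2}+a_3 .
\end{equation}
\end{proposition}

\begin{remark}
Equation \eqref{eq:I} is, term by term, the expansion derived in \cite{DNS}.
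The dropped term $T_1$ does not vanish, but its variance is $O(\theta)$, while
that of $L$ has order $\theta^2$. Statement (II) is not proved in \cite{DNS}.
It is insensitive to bounded shifts, and our proof allows any constant in place
of $a_3$. The information on the lower order terms is in (I).
\end{remark}

\begin{remark}
The constant $a_3$ is intended in \cite{DNS} to be $\Ex T_2$, whose correct
value is the one in \eqref{eq:mom}. Indeed, Lemma 3 of \cite{DNS} gives
$(m-1)/(\nu(\nu+1))$ for a noise block of mean $I$, and it is applied to a
block of mean $n_HI$. As a check, take $n_H=1$. Then
$\ell_1=\operatorname{tr}(E^{-1}H)$ has mean exactly $\Ex L+(m-1)/\nu$, and
\[
\Ex[a_2F_{b_2,c_2}]+\Ex T_2
=\frac{m-1}{\nu+1}+\frac{m-1}{\nu(\nu+1)}=\frac{m-1}{\nu}.
\]
To center the discarded terms, one should use $\Ex T_2$ in place of $a_3$.
\end{remark}

\subsection{On the largest canonical correlation}

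Take $n+1$ independent observations of a complex Gaussian vector whose
coordinates form two groups, of sizes $p\le q$. Suppose that exactly one
population canonical correlation $\rho$ is nonzero, and let $r_1$ be the
largest canonical correlation of the centered sample. As in \cite{JN}, write
$F^\chi_{b,c}(\theta,k)$ for a non-central $F_{b,c}$ variable whose
non-centrality is first drawn from $\theta\chi^2_k$.

\begin{proposition}\label{p5}
Let $\nu=n-p-q>1$, and put $m=p$, $n_H=q$ in \eqref{eq:const} and
\eqref{eq:mom}. As $\rho\to1$,
\begin{equation}
\frac{r_1^2}{1-r_1^2}\approx
a_1F^\chi_{b_1,c_1}\Big(\frac{\rho^2}{1-\rho^2},2n\Big)+a_2F_{b_2,c_2}+a_3 .
\end{equation}
\end{proposition}

\section{On the overlap of the sample and population eigenvectors}
\label{sec:vec}

Let $\hat\bv$ be a top eigenvector of $H$, and let
$R=|\hat\bv^\dagger\bv|^2/\|\hat\bv\|^2$. The estimate that gives $\ell_1(H)$
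also gives the two approximations to $R$ in \cite{DNS}, with an error term.

\begin{proposition}\label{p6}
In the setting of Proposition~\ref{p1}, and with the same $A,B,C$,
\[
\frac1R=1+\frac{\sigma^2}{\lambda+\sigma^2}\frac BA
+\frac{2\sigma^4}{(\lambda+\sigma^2)^2}\frac{BC}{A^2}+O_p(\sigma^6).
\]
\end{proposition}

\begin{proposition}\label{p7}
In the setting of Proposition~\ref{p2}, and with the same $A,B,C$,
\[
\frac1R=1+\frac BA+\frac{2BC}{A^2}+O_p(\sigma^6).
\]
\end{proposition}

\section{Applications}\label{sec:app}

Applications to detection and to fading channels, with simulations, can be
found in \cite{DNS}. We add one comment on each. For detection with an
estimated noise covariance, (II) shows that the error in the power computed
from Proposition~\ref{p3} or~\ref{p4} tends to zero uniformly in the threshold.

The outage probability of a rank-one Rician channel has the form
$\Pr[\ell_1(H)\le t]$ in case 2. In the proof below, $\sigma^2(A+B)/2$ is a
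diagonal entry of a Hermitian matrix with top eigenvalue $\ell_1(H)$. Hence
\[
\Pr[\ell_1(H)\le t]\le
\Pr\big[\chi^2_{2(n_H+m-1)}(2\omega/\sigma^2)\le 2t/\sigma^2\big].
\]
The two-term outage approximation of \cite{DNS} is therefore conservative at
every noise level.

\appendix

\section{Proofs}\label{app:A}

Call a vector or matrix \emph{standard} if its entries are i.i.d.\ $\CN(0,1)$.
We use the following \emph{rotation rule}, which follows by conditioning. If a
standard matrix is multiplied by a unitary matrix that is a function of
variables independent of it, then the product is standard and independent of
those variables. For $m=1$ all the formulas are exact, so let $m\ge2$.

In cases 1--4, a fixed unitary change of basis makes $\bv=\be_1$. Then
$H=\sigma^2XX^\dagger$, with $\sigma=1$ in cases 3 and 4, where
\begin{equation}\label{eq:X}
X=\begin{pmatrix}x^\dagger\\ Z\end{pmatrix},\qquad
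x\in\mathbb C^{n_H},\quad Z\text{ standard and independent of }x.
\end{equation}
In cases 1 and 3, $x\sim\CN(0,(1+\theta)I)$. In cases 2 and 4,
$x\sim\CN(\mu,I)$ with $\|\mu\|^2=\theta$. Accordingly,
\begin{equation}\label{eq:xlaw}
2\|x\|^2\sim(1+\theta)\chi^2_{2n_H}\qquad\text{or}\qquad
2\|x\|^2\sim\chi^2_{2n_H}(2\theta),
\end{equation}
and in either case $\|x\|^{-2}=O_p(\theta^{-1})$. Multiplying $X$ on the right
by a unitary matrix leaves $H$ unchanged. By the rotation rule we may therefore
assume that $x=\|x\|\be_1$. Write $Z=(z,Z')$, where $z$ is the first column.

The following lemma is the only eigenvalue estimate we need.

\begin{lemma}\label{lem:1}
Let $W$ be positive semidefinite with spectral norm $\kappa$, let $e$ be a unit
vector, and let $\alpha>\kappa$. Put $\beta=e^\dagger We$ and
$\gamma=\|We\|^2-\beta^2\le\kappa^2$. Then $\ell=\ell_1(\alpha ee^\dagger+W)$
is simple, with an eigenvector $e+h$ such that $h\perp e$, and
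\[
\frac{\gamma}{\alpha+\kappa}\le\ell-\alpha-\beta\le\frac{\gamma}{\alpha-\kappa},
\qquad
\frac{\gamma}{(\alpha+\kappa)^2}\le\|h\|^2\le\frac{\gamma}{(\alpha-\kappa)^2}.
\]
\end{lemma}

\begin{proof}[Proof of Propositions \ref{p1} and \ref{p2}]
We have $X^\dagger X=\alpha\be_1\be_1^\dagger+W$, with $\alpha=\|x\|^2$ and
$W=Z^\dagger Z$. Here $\kappa=O_p(1)$ and $1/\alpha=O_p(\sigma^2)$. So
Lemma~\ref{lem:1} applies with probability tending to one, and gives
\begin{equation}\label{eq:single}
\frac{\ell_1(H)}{\sigma^2}=\alpha+\beta+\frac\gamma\alpha+O_p(\sigma^4),
\qquad \beta=\|z\|^2,\quad\gamma=\|z^\dagger Z'\|^2 .
\end{equation}
By the rotation rule, $z^\dagger Z'/\|z\|$ is a standard vector with $n_H-1$
entries, independent of $(x,z)$. Hence $\beta=B/2$ and $\gamma=BC/4$, where
$B\sim\chi^2_{2m-2}$, $C\sim\chi^2_{2n_H-2}$ and $\alpha$ are independent. By
\eqref{eq:xlaw}, $\alpha=(\lambda+\sigma^2)A/(2\sigma^2)$ in case 1 and
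$\alpha=A/2$ in case 2. Substitute these into \eqref{eq:single}.
\end{proof}

For two matrices we also need a square root of $E$ that keeps the signal in the
first row.

\begin{lemma}\label{lem:2}
Let $E\sim\CW_k(N,I)$ with $N\ge k$, and let $E_0\sim\CW_{k-1}(N,I)$ be $E$
without its first row and column. Then
\[
E=KK^\dagger,\qquad
K=\begin{pmatrix}\sqrt s&g^\dagger\\0&E_0^{1/2}\end{pmatrix},
\]
where $s,g,E_0$ are independent, $2s\sim\chi^2_{2(N-k+1)}$ and $g$ is standard.
Moreover, $\|u\|^2/(u^\dagger E^{-1}u)$ has the law of $s$ for every fixed
$u\ne0$.
\end{lemma}

\begin{proof}[Proof of Propositions \ref{p3} and \ref{p4}]
Factor $E$ as in Lemma~\ref{lem:2}, so that $x,Z,s,g,E_0$ are independent and
$2s\sim\chi^2_{2\nu+2}$. Put
\[
G=E_0^{-1/2}Z,\qquad W=G^\dagger G,\qquad d=G^\dagger g,\qquad y=x-d .
\]
Block multiplication shows that
\begin{equation}\label{eq:key}
X=K\begin{pmatrix}y^\dagger/\sqrt s\\ G\end{pmatrix},
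\qquad\text{so}\qquad
X^\dagger E^{-1}X=\frac{yy^\dagger}{s}+W .
\end{equation}
The top eigenvalue of this matrix is $\ell_1=\ell_1(E^{-1}H)$.

\emph{Statement (I).} Apply Lemma~\ref{lem:1} with $\alpha=\|y\|^2/s$ and
$e=y/\|y\|$. The law of $(s,d,W)$ is free of $\theta$, so
$1/\alpha=O_p(\theta^{-1})$ and
$\|e-\be_1\|\le2\|d\|/\|x\|=O_p(\theta^{-1/2})$. Thus
$\ell_1=\|x-d\|^2/s+W_{11}+O_p(\theta^{-1/2})$, that is,
\begin{equation}\label{eq:double}
\ell_1=\underbrace{\frac{\|x\|^2}{s}}_{L}+W_{11}
+\underbrace{\frac{-2\|x\|\operatorname{Re}d_1}{s}}_{T_1}
+\underbrace{\frac{\|d\|^2}{s}}_{T_2}+O_p(\theta^{-1/2}).
\end{equation}
By \eqref{eq:xlaw}, $L$ is $(1+\lambda)a_1F_{b_1,c_1}$ in case 3 and
$a_1F_{b_1,c_1}(2\omega)$ in case 4. Next, condition on $z$ and apply the last
part of Lemma~\ref{lem:2} to $E_0$. It shows that $W_{11}=z^\dagger E_0^{-1}z$
is a ratio $\chi^2_{2m-2}/\chi^2_{2\nu+4}$ of independent variables, which is
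$a_2F_{b_2,c_2}$. Since $L$ depends only on $(x,s)$ and $W_{11}$ only on
$(Z,E_0)$, the two are independent.

Given $(x,s,G)$ we have $d\sim\CN(0,W)$. So $T_1$ is symmetric, and
\[
\Ex T_1^2=2\,\Ex\|x\|^2\,\Ex W_{11}\,\Ex s^{-2},\qquad
\Ex T_2=\Ex[\operatorname{tr}W]\,\Ex s^{-1}.
\]
Each $W_{jj}$ has the law of $W_{11}$, with mean $(m-1)/(\nu+1)$. Together with
$\Ex s^{-1}=1/\nu$ and $\Ex s^{-2}=1/(\nu(\nu-1))$, this gives \eqref{eq:mom}.

\emph{Statement (II).} Condition on $t=\|x\|$, $d$ and $W$. Only $\tau=1/s$
remains random, and it keeps its continuous density $f$. By \eqref{eq:key}, the
two variables to be compared are $t^2\varphi_t(\tau)$ and $t^2\psi_t(\tau)$,
where
\[
\varphi_t(\tau)=\ell_1\big(\tau(\be_1-d/t)(\be_1-d/t)^\dagger+W/t^2\big),
\qquad \psi_t(\tau)=\tau+(W_{11}+a_3)/t^2 .
\]
Both functions tend to the identity as $t\to\infty$. Both are convex, the first
being a maximum of affine functions. On an interval
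$[\tau_0,\tau_1]\subset(0,\infty)$, the right derivative $\varphi_t'$ lies
between the chord slopes over $[\tau_0/2,\tau_0]$ and $[\tau_1,2\tau_1]$, so it
tends to $1$ uniformly. For large $t$, the part of the law of $\varphi_t(\tau)$
that comes from this interval therefore has density
$(f/\varphi_t')\circ\varphi_t^{-1}$, which tends to $f$ on $(\tau_0,\tau_1)$.
The interval is arbitrary, so by Scheff\'e's argument the law of
$\varphi_t(\tau)$ tends to that of $\tau$ in total variation. The same holds
for $\psi_t(\tau)$. Hence, for each $(d,W)$, the conditional distance tends to
zero as $t\to\infty$. Finally, $\|x\|\to\infty$ in probability, independently
of $(d,W)$, so bounded convergence gives (II).
\end{proof}

\begin{proof}[Proof of Proposition \ref{p5}]
Centering leaves, in law, $n$ independent observations of mean zero. Canonical
correlations are unchanged by invertible linear maps within each group. So we
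may pass to the population canonical variables, and then divide the first
variable of the first group by $\sqrt{1-\rho^2}$. The $p\times n$ and
$q\times n$ data matrices become
\[
D_1=\sqrt\theta\,\be_1\zeta^\dagger+\Xi\qquad\text{and}\qquad D_2,
\]
where $\Xi$ and $D_2$ are independent and standard, and $\zeta^\dagger$ is the
first row of $D_2$.

Choose a unitary $U$, depending on $D_2$, such that the last $n-q$ columns of
$D_2U$ vanish. Split $D_1U=(X,Y)$ after column $q$. By the rotation rule, $Y$
is standard and independent of $X$, and $X$ has the form \eqref{eq:X}. Given
$D_2$, we have $x\sim\CN(\mu,I_q)$ with $\|\mu\|^2=\theta\|\zeta\|^2$. Put
$H=XX^\dagger$ and $E=YY^\dagger\sim\CW_p(n-q,I)$. The squared sample canonical
correlations are the eigenvalues of
\[
(D_1D_1^\dagger)^{-1}D_1D_2^\dagger(D_2D_2^\dagger)^{-1}D_2D_1^\dagger
=(H+E)^{-1}H,
\]
so $r_1^2/(1-r_1^2)=\ell_1(E^{-1}H)$. Since $\|x\|^2/\theta\to\|\zeta\|^2>0$ in
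probability, we again have $\|x\|^{-2}=O_p(\theta^{-1})$, and the preceding
proof applies. Only the law of $L$ changes. Now $2\|x\|^2$ is $\chi^2_{2q}$
with non-centrality $2\theta\|\zeta\|^2\sim\theta\chi^2_{2n}$, so
$L=a_1F^\chi_{b_1,c_1}(\theta,2n)$.
\end{proof}

\begin{proof}[Proof of Propositions \ref{p6} and \ref{p7}]
Use the notation of \eqref{eq:single}, and let $\ell$ and $\be_1+h$ be the top
eigenvalue and eigenvector of $X^\dagger X$ from Lemma~\ref{lem:1}. Then
$\hat\bv=X(\be_1+h)$ is a top eigenvector of $H$. Its first entry is
$\sqrt\alpha$ and its squared norm is $\ell(1+\|h\|^2)$. By the two bounds of
the lemma,
\[
\frac1R=\frac\ell\alpha\,(1+\|h\|^2)
=1+\frac\beta\alpha+\frac{2\gamma}{\alpha^2}+O_p(\sigma^6).
\]
Insert the values of $\alpha,\beta,\gamma$ found after \eqref{eq:single}.
\end{proof}

\section{Proofs of the two lemmas}\label{app:B}

\begin{proof}[Proof of Lemma \ref{lem:1}]
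In an orthonormal basis beginning with $e$,
\[
\alpha ee^\dagger+W=\begin{pmatrix}\alpha+\beta&w^\dagger\\ w&W'\end{pmatrix},
\qquad\|w\|^2=\gamma,\qquad 0\preceq W'\preceq\kappa I .
\]
As $\alpha\le\ell\le\alpha+\kappa$, the spectrum of $\ell I-W'$ lies in
$[\alpha-\kappa,\alpha+\kappa]\subset(0,\infty)$. An eigenvector $(c,h)$ for
$\ell$ satisfies $(\ell I-W')h=cw$. Hence $c\neq0$, so $\ell$ is simple and we
may take $c=1$. The eigenvector equations then read
\[
h=(\ell I-W')^{-1}w,\qquad \ell-\alpha-\beta=w^\dagger(\ell I-W')^{-1}w ,
\]
and both bounds follow from the location of the spectrum.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:2}]
Write $E=YY^\dagger$, where $Y$ is standard with first row $\eta^\dagger$ and
remaining rows $Y_0$. Then $E_0=Y_0Y_0^\dagger$ is almost surely invertible,
and the rows of $E_0^{-1/2}Y_0$ are orthonormal. Complete them to an
$N\times N$ unitary matrix $U$ that depends only on $Y_0$. By the rotation
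rule, $U\eta$ is standard and independent of $Y_0$. Let $g$ consist of its
first $k-1$ entries, and let $s$ be the squared norm of the other $N-k+1$. Then
$\|\eta\|^2=s+\|g\|^2$ and $Y_0\eta=E_0^{1/2}g$, which says that
$E=KK^\dagger$.

Since $K\be_1=\sqrt s\,\be_1$, we get
$\be_1^\dagger E^{-1}\be_1=\|K^{-1}\be_1\|^2=1/s$. This is the last claim for
$u=\be_1$. It extends to every $u\ne0$ because the law of $E$ is invariant
under unitary conjugation.
\end{proof}

\end{document}
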